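\documentclass[12pt]{amsart}

\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{amssymb,amsthm,microtype,hyperref}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\xx{{\mathbf x}}
\newcommand\yy{{\mathbf y}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Bounded spectrahedra in Poisson regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A locally $D$-optimal design for Poisson regression maximizes the
determinant over a polytope that moves with the parameters.  Kahle,
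Oelbermann, and Schwabe relaxed this polytope to a spectrahedron and
proposed to follow its analytic center.  We ask when that center
exists.  In the Rasch Poisson counts model with interaction order $d$,
it exists exactly when the reciprocal intensity is a strict sum of
squares.  We show that then only $2^{d+O(\log d)}$ of the explanatory
variables can have an effect, however many the model contains, and
that this rate is attained.  The same rate governs the existence of
optimal designs that use every experimental setting.  For models
without interaction, and for models with $d+1$ variables, we determine
all parameters with a bounded spectrahedron.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In a generalized linear model the information carried by an
observation depends on the parameters, and so does the convex body
over which a design is optimized.  For the Rasch Poisson counts model
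with $k$ binary rules this body is a polytope with $2^k$ vertices.
Kahle, Oelbermann, and Schwabe~\cite{KOS} replaced it by a
spectrahedron, its LMI relaxation.  They observed that the analytic
center of the relaxation solves the design problem whenever it lies in
the polytope, and they asked how the two bodies differ as the
parameters vary.  An analytic center exists only if the spectrahedron
is bounded.  In their example with two rules, a solver reported
unboundedness below the unexplained value $0.171$.  We take up the
question behind this number: \emph{For which parameters is the
relaxation bounded, and how many rules can then influence the
response?}

Boundedness is equivalent to a sum of squares condition on the
reciprocal of the intensity (Proposition~\ref{p:sos}).  Hence a
positive function on the cube and its logarithm must both be
polynomials of low degree, and this turns out to be very restrictive.
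Our main result, Theorem~\ref{t:main}, shows that for interaction
order $d$ the largest number of rules that can have an effect is
$2^d$, up to a factor polynomial in~$d$.  In particular, it does not
grow with~$k$.  Beyond that number the relaxation is a cone that is
independent of the parameters, and no optimal design uses all
settings.  For rational parameters we find the exact order $d2^d$.
The proofs use random restrictions and other tools from the analysis
of Boolean functions.  Section~\ref{s:geometry} gives a complete
geometric picture for $d=1$ and for $k=d+1$, and identifies the
threshold above as $(\sqrt2-1)^2$.

\subsection*{Notation}
Let $[k]=\{1,\dots,k\}$.  A function $g\colon\{0,1\}^k\to\RR$ is
identified with its unique expansion in squarefree monomials, and
$V_r$ is the space of functions of degree at most~$r$.  A \emph{top
monomial} of $g\ne0$ is a monomial of degree $\deg g$ that occurs
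in~$g$.  We identify it with its set of indices.  We write
$\partial_ig=g|_{x_i=1}-g|_{x_i=0}$ and $|\xx|=\sum_i x_i$.  For
$B\subseteq[k]$, the point $\xx\oplus B$ arises from $\xx$ by flipping
the coordinates in~$B$, and $[\xx,B]$ is the \emph{face} of all points
that agree with $\xx$ outside~$B$.  Random points of the cube are
uniform.  A \emph{$\rho$-random} subset contains each element
independently with probability~$\rho$.

\section{The Rasch Poisson counts model and its relaxation}

Fix a number $k$ of rules and an interaction order $1\le d\le k$.  The
regression function $f\colon\{0,1\}^k\to\RR^p$ lists the squarefree
monomials of degree at most~$d$.  The parameter vector $\beta\in\RR^p$
has one entry $\beta_A$ for each $A\subseteq[k]$ with $|A|\le d$.  At
the setting $\xx$ the response is Poisson distributed with intensity
\[
\lambda(\xx)=e^{h(\xx)},\qquad h(\xx)=f(\xx)^T\beta .
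\]
Thus $h$ is an arbitrary element of~$V_d$.  A \emph{design} is a
probability vector $w$ on $\{0,1\}^k$.  It is \emph{$D$-optimal} at
$\beta$ if it maximizes the determinant of
\[
M(w,\beta)=\sum_\xx w_\xx\lambda(\xx)f(\xx)f(\xx)^T .
\]
By the Kiefer--Wolfowitz theorem~\cite[Section~9.4]{Puk}, a design
with invertible $M=M(w,\beta)$ is $D$-optimal if and only if
\begin{equation}\label{eq:KW}
\lambda(\xx)f(\xx)^TM^{-1}f(\xx)\le p\qquad\text{for all }\xx,
\end{equation}
and then equality holds on the support of~$w$.  The following objects
were introduced in~\cite[Section~4]{KOS}.

\begin{defn}
The \emph{information matrix polytope} is
\[
P(\beta)=\conv\{\lambda(\xx)f(\xx)f(\xx)^T:\xx\in\{0,1\}^k\}.
\]
Its \emph{LMI relaxation} $S(\beta)$ is the set of positive
semidefinite matrices in the affine hull of~$P(\beta)$.  A maximizer
of the determinant on $S(\beta)$ is called the \emph{analytic center}.
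\end{defn}

\begin{remark}\label{r:cube}
We use two standard facts about the cube~\cite{NS,OD}.  First, a top
monomial survives if variables outside it are fixed.  Consequently a
nonzero $g\in V_r$ satisfies $\Pr[g(\xx)\neq0]\ge2^{-r}$.  Second, the
functions $\chi_A=\prod_{i\in A}(1-2x_i)$ with $|A|\le r$ form an
orthonormal basis of $V_r$ for the uniform distribution.  They are
eigenvectors of the adjacency matrix $\Gamma$ of the cube, with
eigenvalues $k-2|A|$.  Therefore
\begin{equation}\label{eq:adjacency}
\langle g,\Gamma g\rangle\ge(k-2r)\langle g,g\rangle
\qquad\text{for all }g\in V_r .
\end{equation}
\end{remark}

\subsection{Sums of squares}
Let $L$ be the linear span of the matrices $f(\xx)f(\xx)^T$.  The
entries of $ff^T$ span~$V_{2d}$.  Hence the map
$c\mapsto\sum_\xx c_\xx f(\xx)f(\xx)^T$ has kernel $V_{2d}^\perp$, and
$\dim L=\dim V_{2d}$.  The usual duality for determinant maximization
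takes the following form.

\begin{prop}\label{p:sos}
The following are equivalent.
\begin{enumerate}
\item[(a)] $S(\beta)$ is bounded.
\item[(b)] $S(\beta)$ has an analytic center.
\item[(c)] $1/\lambda=f^TQf$ for a positive definite matrix~$Q$.
\item[(d)] $1/\lambda-\varepsilon$ is a sum of squares of elements of
$V_d$ for some $\varepsilon>0$.
\end{enumerate}
These conditions imply $\deg(1/\lambda)\le2d$.  If
$\deg(1/\lambda)>2d$, then $S(\beta)$ is the cone of all positive
semidefinite matrices in~$L$.
\end{prop}

\begin{proof}
By compactness, (a) implies~(b).  An analytic center $M$ is positive
definite because $P(\beta)$ contains such a matrix.  So the derivative
of $\log\det$ at $M$ vanishes in each direction
$\lambda(\xx)f(\xx)f(\xx)^T-M$.  This gives equality in \eqref{eq:KW}
for all~$\xx$, which is (c) with $Q=M^{-1}/p$.  If (c) holds, then
$\tr(QM)=1$ on the affine hull of~$P(\beta)$.  The positive
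semidefinite solutions of this equation form a bounded set, so (a)
follows.

The identity $1=\frac1p\sum_{|A|\le d}\chi_A^2$ gives $1=f^TQ_0f$ with
$Q_0$ positive definite.  Subtracting or adding $\varepsilon Q_0$
shows that (c) and (d) are equivalent.

If $1/\lambda\notin V_{2d}$, choose $c\in V_{2d}^\perp$ with
$\sum_\xx c_\xx/\lambda(\xx)=1$.  The coefficients
$c_\xx/\lambda(\xx)$ express the zero matrix as an affine combination
of the vertices of~$P(\beta)$.  The affine hull of $P(\beta)$ is
then~$L$.
\end{proof}

\subsection{Designs with full support}
If a $D$-optimal design puts positive weight on all $2^k$ settings,
then equality holds throughout~\eqref{eq:KW}, and $S(\beta)$ is
bounded.  For small parameters the converse holds, and the degree
condition alone suffices.

\begin{prop}\label{p:small}
Fix $k$ and~$d$.  If $\beta$ is sufficiently close to zero and
$\deg(1/\lambda)\le2d$, then some $D$-optimal design at $\beta$ has
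full support.
\end{prop}

\begin{proof}
Let $M_0=2^{-k}\sum_\xx f(\xx)f(\xx)^T$.  Consider the map
$\phi(M)=\frac1pf^TM^{-1}f$ from a neighborhood of $M_0$ in $L$
to~$V_{2d}$.  Orthonormality of the $\chi_A$ gives $\phi(M_0)=1$.  If
$X\in L$ is in the kernel of the derivative of $\phi$ at $M_0$, then
$M_0^{-1}XM_0^{-1}$ is orthogonal to~$L$.  In particular
$\tr(M_0^{-1}XM_0^{-1}X)=0$, so $X=0$.  Since the dimensions agree,
$\phi$ is a local diffeomorphism.

For small $\beta$ we thus have $1/\lambda=\phi(M)$ with $M\in L$ close
to~$M_0$.  A surjective linear map is open, so
$M=\sum_\xx c_\xx f(\xx)f(\xx)^T$ with all $c_\xx>0$.  The weights
$w_\xx=c_\xx/\lambda(\xx)$ sum to $\frac1p\tr(M^{-1}M)=1$.  They
satisfy $M(w,\beta)=M$, and hence~\eqref{eq:KW}.
\end{proof}

\section{Effective rules of bounded relaxations}

\begin{defn}
Rule $i$ is \emph{effective} if $\beta_A\ne0$ for some $A\ni i$, or
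equivalently if $\partial_ih\ne0$.  The number of effective rules
is~$N(h)$.  We write $J(d)$ for the supremum of $N(h)$ over all $k$
and all $\beta$ for which $S(\beta)$ is bounded.
\end{defn}

By Proposition~\ref{p:sos}(d), adding or deleting ineffective rules
does not affect boundedness.  The next theorem therefore reduces the
boundedness question for all $k$ to a single value of~$k$.  We first
discuss examples, consequences, and related results, and give the
proof in Section~\ref{s:proof}.

\begin{thm}\label{t:main}
For every interaction order $d\ge1$,
\[
(d+2)2^{d-1}-1\;\le\;J(d)\;\le\;4000\,d^9\,2^d .
\]
The same bounds hold for the largest number of effective rules at
which some $D$-optimal design has full support.  If more than
$4000\,d^92^d$ rules are effective, then $S(\beta)$ is the cone of
positive semidefinite matrices in~$L$.
\end{thm}

We have not optimized the factor $4000\,d^9$.  The lower bound comes
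from a variant of the address function of Nisan and Szegedy~\cite{NS},
in which some rules select the group of rules that counts.

\begin{example}\label{e:tree}
Take a complete binary tree of depth $d-1$.  Attach one rule to each
inner node and $d+1$ rules to each leaf, all of them distinct.  This
makes $(d+2)2^{d-1}-1$ rules.  A setting $\xx$ determines a path from
the root to a leaf.  Let $h(\xx)$ be the number of rules at that leaf
which are switched on.  Every rule is effective.

The indicator of reaching a given leaf has degree $d-1$.  Hence $h$
has degree $d$, and every function of $h$ has degree at most
$(d-1)+(d+1)=2d$.  This applies to~$e^{-th}$.  By
Proposition~\ref{p:small}, for small $t\ne0$ the intensity $e^{th}$
admits a $D$-optimal design with full support.
\end{example}

For $d>1$ this example has parameters of both signs.  If all rules and
all interactions make the task harder, the exponential growth
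disappears.

\begin{prop}
If $\beta_A\le0$ for all $A\neq\emptyset$ and $S(\beta)$ is bounded,
then at most $2d$ rules are effective.  This bound is attained.
\end{prop}

\begin{proof}
We have
$1/\lambda=e^{-\beta_\emptyset}\prod_{A\ne\emptyset}
\bigl(1+(e^{-\beta_A}-1)\prod_{i\in A}x_i\bigr)$.
All coefficients are non-negative, so nothing cancels on expanding and
reducing by $x_i^2=x_i$.  Thus $\deg(1/\lambda)=N(h)$, and
Proposition~\ref{p:sos} gives the bound.  Proposition~\ref{p:small}
with $k=2d$ shows that it is attained.
\end{proof}

In two further situations the influence argument of~\cite{NS} applies
to the level sets of the intensity.  Example~\ref{e:tree} with
rational $t$ belongs to both, so the following bound is sharp up to a
factor of four.

\begin{prop}\label{p:rays}
Suppose that $S(t\beta)$ is bounded for infinitely many $t\in\RR$, or
that $S(\beta)$ is bounded and all $\beta_A$ are algebraic numbers.
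Then at most $d2^{d+1}$ rules are effective.
\end{prop}

\begin{proof}
Let $Z_c=\{\xx:h(\xx)=c\}$.  Fix a monomial of degree greater than
$2d$, and let the integer $n_c$ be its coefficient in the indicator
of~$Z_c$.  Its coefficient in $e^{-th}$ is $\sum_cn_ce^{-tc}$, and this
vanishes whenever $S(t\beta)$ is bounded.  A nontrivial real
exponential sum has finitely many real zeros.  By the
Lindemann--Weierstrass theorem, the exponentials of distinct algebraic
numbers are linearly independent over the rationals.  Under either
hypothesis, all $n_c$ therefore vanish.

So each indicator lies in~$V_{2d}$.  By~\eqref{eq:adjacency}, at most
$4d|Z_c|$ edges of the cube leave~$Z_c$.  Summing over $c$ gives
$\sum_i\Pr[\partial_ih(\xx)\ne0]\le4d$.  By Remark~\ref{r:cube}, each
effective rule contributes at least $2^{1-d}$ to this sum.
\end{proof}

\begin{remark}
For $d\ge2$, boundedness does not force the level sets to have degree
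at most $2d$, so this argument cannot prove Theorem~\ref{t:main}.  To
see this, let $k=2d+1$.  Near zero, boundedness is the single equation
$\sum_\xx(-1)^{|\xx|}/\lambda(\xx)=0$.  If only main effects are
present, the left side is $\prod_i(1-e^{-\beta_i})$, which takes both
signs.  The solutions thus disconnect every small ball around zero.
On the other hand, a level set with one point has degree~$k$.
Avoiding such level sets requires $(f(\xx)-f(\yy))^T\beta=0$ for at
least two pairs $\{\xx,\yy\}$.  For $d\ge2$, different pairs give
non-parallel vectors $f(\xx)-f(\yy)$, and finitely many subspaces of
codimension two do not disconnect a ball.
\end{remark}

In general we have to use the multiplicativity of the exponential.
For this it is convenient to allow denominators.

\begin{defn}
For $h\colon\{0,1\}^k\to\RR$, let $R(h)$ be the minimum of
$\deg g_0+\deg g_1$ over all positive functions $g_0,g_1$ on the cube
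with $e^h=g_1/g_0$.
\end{defn}

Clearly $R(h)\le\deg(e^{-h})$ and $R(h_1-h_2)\le R(h_1)+R(h_2)$.
Moreover, $R$ does not increase under restriction to a face.  The
upper bound in Theorem~\ref{t:main} follows from the next statement.

\begin{thm}\label{t:exp}
If $\deg h\le d$, then $N(h)\le2000\,d^8\,2^d\,R(h)$.
\end{thm}

In the terminology of Darroch and Speed~\cite{DS}, a positive binary
table with multiplicative interactions of order at most $d$ and
additive interactions of order at most $m$ depends on at most
$2000\,d^82^dm$ variables.  For $m\ge d$, Example~\ref{e:tree} with
$m-d+1$ rules per leaf has $(m-d+2)2^{d-1}-1$ variables.

\begin{remark}\label{r:related}
Nisan and Szegedy~\cite{NS} proved that a Boolean function of degree
$d$ depends on at most $d2^{d-1}$ variables, and Chiarelli, Hatami,
and Saks~\cite{CHS} improved this to $O(2^d)$.  Kothari, Kovacs-Deak,
Wang, and Yang~\cite{KKWY} treat Boolean functions that are quotients
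of polynomials of low degree.  These results concern functions with
two values, whereas $\lambda$ may take any number of values.

Closest to Theorem~\ref{t:exp} is a theorem of Gopalan, Lovett, and
Shpilka~\cite{GLS}.  It bounds the number of variables of a Boolean
function of degree $d$ modulo two and degree $m$ modulo an odd prime
by $O(d4^dm)$.  We borrow their idea of lowering one degree by
differencing while the other degree doubles.  The doubling alone costs
$2^{d-1}$.  To reach the optimal base two, almost no variables may be
lost along the way, and this is the main work in
Section~\ref{s:proof}.
\end{remark}

Theorem~\ref{t:exp} also limits how close an optimal design can come to
full support.  For instance, if all $\beta_A$ are nonzero, the fraction
of settings in its support tends to zero as $k$ grows, uniformly
in~$\beta$.

\begin{cor}
For each $d$ there are constants $K,c>0$ with the following property.
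If $h$ is not constant and has $\nu$ pairwise disjoint top monomials,
then every $D$-optimal design has at most $K\nu^{-c}2^k$ support
points.
\end{cor}

\begin{proof}
Let $n=4000\,d^92^d+1$.  We may assume $\nu\ge n$.  Partition the rules
into $n$ groups, each containing at least $\lfloor\nu/n\rfloor$ of the
monomials.  Draw $\xx,\xx'$ independently.  For $\yy\in\{0,1\}^n$, let
$\xx(\yy)$ agree with $\xx'$ on the groups $j$ with $y_j=1$, and with
$\xx$ elsewhere.  If the support has density $\varepsilon$, then $n$
applications of the Cauchy--Schwarz inequality show that it contains
all $\xx(\yy)$ with probability at least~$\varepsilon^{2^n}$.  In that
event $1/\lambda(\xx(\yy))$ has degree at most $2d$ in $\yy$, by
equality in~\eqref{eq:KW}.  By Theorem~\ref{t:exp}, the function
$h(\xx(\yy))$ is then independent of some~$y_j$.

A polynomial of degree between $1$ and $d$ with $r$ disjoint top
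monomials vanishes with probability $O_d(r^{-1/2})$
\cite[Theorem~1.1]{Gre}.  For fixed $\xx$ and each unit vector $e_j$,
apply this to $h(\xx(e_j))-h(\xx)$ as a function of~$\xx'$.  A union
bound gives $\varepsilon^{2^n}=O_d(\nu^{-1/2})$.
\end{proof}

Theorem~\ref{t:main} leaves the polynomial factor open.  We expect that
Proposition~\ref{p:rays} gives the correct order for all parameters.

\begin{conj}
$J(d)=O(d2^d)$.
\end{conj}

\subsection{Proof of Theorems~\ref{t:main} and~\ref{t:exp}}
\label{s:proof}
The proof is by induction on~$d$.  Its base case is an analogue of the
known lower bound for the rational degree of parity (see~\cite{KKWY}).

\begin{lemma}\label{l:affine}
If $\deg h\le1$, then $N(h)\le R(h)$.
\end{lemma}

\begin{proof}
After restricting to a face we may assume that all $k$ rules are
effective.  Put $z_A=\prod_{i\in A}e^{\beta_ix_i}$.  Each
$e^{\pm\beta_ix_i}$ is a non-constant affine function of~$x_i$.  Hence,
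for every $r$, both $\{z_A:|A|\le r\}$ and $\{1/z_A:|A|\le r\}$ are
bases of~$V_r$.  Let $e^h=g_1/g_0$, and expand $g_0$ in the second
basis.  Since $e^h/z_A=e^{\beta_\emptyset}z_{[k]\setminus A}$, the
function $g_1$ is a nonzero combination of functions $z_B$ with
$|B|\ge k-\deg g_0$.  Thus $\deg g_1\ge k-\deg g_0$.
\end{proof}

To lower the degree, choose $B\subseteq[k]$ and settings $\xx,\xx'$.
Write $\xx_B,\xx'_B$ for their coordinates in $B$, and define
\begin{equation}\label{eq:difference}
h'(\yy)=h(\xx_B,\yy)-h(\xx'_B,\yy),\qquad
\yy\in\{0,1\}^{[k]\setminus B}.
\end{equation}
Monomials disjoint from $B$ cancel, and all others lose a variable.
So $\deg h'\le d-1$, while $R(h')\le2R(h)$.

\begin{example}
For pairwise interactions one difference suffices, and
$8\le J(2)\le24$.  Consider the graph on the effective rules whose
edges are the pairs with $\beta_{ij}\ne0$.  An isolated vertex adds one
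to both $N(h)$ and $\deg(1/\lambda)$, so for the upper bound we may
assume that there is none.  Let $B$ be the smaller color class of a
spanning forest.  Choose $\xx,\xx'$ so that $\xx_B-\xx'_B$ is uniform
in $\{-1,0,1\}^B$.  Each vertex outside $B$ has a neighbor in $B$, and
thus is effective for $h'$ with probability at least~$2/3$.
Lemma~\ref{l:affine} gives $N(h)/3\le2R(h)\le8$.

For the lower bound, note that
$g=\frac12(\chi_{\{1,3\}}+\chi_{\{1,4\}}+\chi_{\{2,3\}}-\chi_{\{2,4\}})$
takes only the values~$\pm1$.  So $e^{-tg}=\cosh t-g\sinh t$ has
degree two.  Apply Proposition~\ref{p:small} to the sum of two copies
of $tg$ on disjoint sets of rules.
\end{example}

For larger $d$ we must account for the rules $i$ that are lost
in~\eqref{eq:difference}.  We will show that for such a rule,
$\partial_ih$ is usually constant on a small random face.
Lemma~\ref{l:affine} then bounds their number directly.  This requires
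some facts about zero sets.

Call a subset of the cube \emph{$d$-algebraic} if it is the zero set
of an element of~$V_d$.  An intersection of $d$-algebraic sets is
$d$-algebraic, as a generic linear combination of the defining
functions shows.  Up to the constant, the next lemma was conjectured
in~\cite{KKWY} and is \cite[Theorem~1.7]{Gre}, where the argument is
credited to GPT-6~Pro.  It also follows, again up to the constant, from
the Gotsman--Linial bound in~\cite{OAI}.  We include a proof by a
similar dimension count.

\begin{lemma}\label{l:edges}
Let $Z\subseteq\{0,1\}^n$ be $d$-algebraic.  For independent uniform
$\xx$ and $i\in[n]$,
\[
\Pr\bigl[\xx\in Z,\ \xx\oplus\{i\}\notin Z\bigr]\le2d/\sqrt n .
\]
\end{lemma}

\begin{proof}
Call this probability $\alpha$, and let $Z$ be the zero set of
$g\in V_d$.  Delete from the cube all edges between $Z$ and its
complement, and let $\Gamma'$ be the resulting adjacency matrix.  Let
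$\theta_j$ and $\theta'_j$ be the eigenvalues of $\Gamma$ and
$\Gamma'$ in decreasing order.

Let $U_r\subseteq V_r$ consist of the functions supported in $Z$, and
$W_r\subseteq V_r$ of those vanishing on~$Z$.  Multiplication by $g$
maps $V_r$ to $W_{r+d}$ with kernel~$U_r$.  Therefore
$\dim(U_r\oplus W_{r+d})\ge\dim V_r$.  For $u\in U_r$ and
$v\in W_{r+d}$, inequality~\eqref{eq:adjacency} yields
\[
\langle u+v,\Gamma'(u+v)\rangle
=\langle u,\Gamma u\rangle+\langle v,\Gamma v\rangle
\ge(n-2r-2d)\langle u+v,u+v\rangle .
\]
If $\theta_j=n-2r$, then $j\le\dim V_r$, so the Courant--Fischer
theorem gives $\theta'_j\ge\theta_j-2d$.  Both graphs are bipartite and
thus have symmetric spectra.  Hence $|\theta_j-\theta'_j|\le2d$ for
all~$j$.  The mean square of the eigenvalues is the average degree,
which is $n$ for $\Gamma$ and $n(1-2\alpha)$ for~$\Gamma'$.  By the
triangle inequality,
$\alpha\sqrt n\le\sqrt n-\sqrt{n(1-2\alpha)}\le2d$.
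\end{proof}

The passage from one flipped coordinate to many is an argument of
Peres, see \cite[Section~5.5]{OD}.

\begin{lemma}\label{l:noise}
Let $Z$ be $d$-algebraic, and let $B$ be $\delta$-random and
independent of~$\xx$, where $0<\delta\le1$.  Then
$\Pr[\xx\in Z,\ \xx\oplus B\notin Z]\le2d\sqrt{2\delta}$.
\end{lemma}

\begin{proof}
Let $n=\lfloor1/\delta\rfloor\ge1/(2\delta)$.  Assign the coordinates
independently to disjoint sets $B_1,\dots,B_n$, each with
probability~$\delta$, and otherwise to none of them.  For
$\yy\in\{0,1\}^n$ put $\xx(\yy)=\xx\oplus\bigcup_{y_j=1}B_j$.  Each
coordinate of $\xx(\yy)$ is affine in $\yy$, so
$\{\yy:\xx(\yy)\in Z\}$ is $d$-algebraic.  For uniform $\yy$ and $j$,
the pair $(\xx(\yy),B_j)$ is distributed like $(\xx,B)$.  Apply
Lemma~\ref{l:edges} for fixed $\xx,B_1,\dots,B_n$, and average.
\end{proof}

We need an entire face to stay in $Z$, as in a switching lemma.
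Deducing this from Lemma~\ref{l:noise} and Remark~\ref{r:cube} would
lose a factor~$2^d$.  The following argument loses only a factor of
order~$\sqrt d$.

\begin{lemma}\label{l:face}
Let $Z$ be $d$-algebraic, and let $C$ be $\eta$-random and independent
of~$\xx$.  Then
\[
\Pr\bigl[\xx\in Z,\ [\xx,C]\not\subseteq Z\bigr]
\le22\,d^{3/2}\sqrt\eta .
\]
\end{lemma}

\begin{proof}
We may assume $0<\eta\le1/2$.  Let $Z$ be the zero set of $g\in V_d$,
and put $\pi(\eta)=\Pr\bigl[[\xx,C]\not\subseteq Z\bigr]$.  We have to
bound $\pi(\eta)-\pi(0)$.  Call $j\in C$ \emph{pivotal} if
$[\xx,C]\not\subseteq Z$ but $[\xx,C\setminus\{j\}]\subseteq Z$.  For
fixed $\xx$, the event $[\xx,C]\not\subseteq Z$ is increasing in~$C$.
By the Margulis--Russo formula \cite[Section~8.4]{OD}, the expected
number of pivotal elements is $\eta\pi'(\eta)$.

Let $C_1$ be a $(1/d)$-random subset of $C$, and let
$C_0=C\setminus C_1$.  We estimate in two ways the probability of the
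event
\[
\mathcal E:\qquad[\xx,C_0]\subseteq Z\quad\text{and}\quad
[\xx\oplus C_1,C_0]\not\subseteq Z .
\]

First fix $\xx$ and $C$ with $[\xx,C]\not\subseteq Z$, and choose a top
monomial $T\subseteq C$ of the restriction of $g$ to this face.  If $j$
is pivotal, the restriction factors as $\ell\cdot\tilde g$.  Here
$\ell(\yy)=|y_j-x_j|$ is affine, and $\tilde g$ does not depend
on~$y_j$.  Thus $j\in T$, and $T\setminus\{j\}$ is a top monomial
of~$\tilde g$.  Suppose in addition that $T\cap C_1=\{j\}$.  On
$[\xx,C_0]$ we then have $\ell=0$.  On $[\xx\oplus C_1,C_0]$ we have
$\ell=1$, and the monomial $T\setminus\{j\}$ survives.  So $\mathcal E$
occurs.  The events $T\cap C_1=\{j\}$ are disjoint for different~$j$,
and each has probability at least
$\frac1d(1-\frac1d)^{d-1}\ge\frac1{ed}$.  Averaging gives
\[
\Pr[\mathcal E]\ge\frac{\eta\pi'(\eta)}{ed}.
\]

Now fix $C_0$ instead.  Conditionally, $C_1$ is a $\delta$-random
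subset of the complement of $C_0$, with
$\delta=(\eta/d)/(1-\eta+\eta/d)\le2\eta/d$.  The condition
$[\xx,C_0]\subseteq Z$ defines an intersection of $d$-algebraic sets in
the coordinates outside~$C_0$.  Lemma~\ref{l:noise} gives
$\Pr[\mathcal E]\le4\sqrt{d\eta}$.

Together these estimates show $\pi'(\eta)\le4e\,d^{3/2}\eta^{-1/2}$ on
$(0,1/2]$.  Integrate, and use $8e<22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exp}]
We show $N(h)\le4000\,d^82^{d-1}R(h)$ by induction on~$d$.  The case
$d=1$ is Lemma~\ref{l:affine}.  Let $d\ge2$, and put
\[
\rho=\frac1{2d^2},\qquad\eta=\frac1{44^2d^5}.
\]
Choose a $\rho$-random set $B\subseteq[k]$ and an $\eta$-random subset
$C\subseteq B$.  Choose settings $\xx,\xx'$ independently of each other
and of $B,C$.  Define $h'$ by~\eqref{eq:difference}.  Since
$R(h')\le2R(h)$, the induction hypothesis gives
\begin{equation}\label{eq:induction}
N(h')\le4000\,(d-1)^8\,2^{d-1}R(h).
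\end{equation}

Let $\mathcal G_i$ be the event that $\partial_ih$ is a nonzero
constant on $[\xx,C]$, and let $I$ be the set of $i\in C$ for which
$\mathcal G_i$ occurs.  On the face $[\xx,I]$ the function $h$ is
affine with $|I|$ effective rules.  So $|I|\le R(h)$ by
Lemma~\ref{l:affine}.  Because $\partial_ih$ does not depend on $x_i$,
the event $\mathcal G_i$ is determined by $\xx$ and $C\setminus\{i\}$.
It is therefore independent of the event $i\in C$, which has
probability~$\rho\eta$.  Hence
\begin{equation}\label{eq:constant}
\sum_i\Pr[\mathcal G_i]=\frac{\EE|I|}{\rho\eta}\le3872\,d^7R(h).
\end{equation}

Fix an effective rule $i$ of~$h$.  Call it \emph{lost} if $i\in B$ or
$\partial_ih'=0$.  We claim that
\begin{equation}\label{eq:lost}
\Pr[i\text{ is lost}]\le\frac1d+2^{d-1}\Pr[\mathcal G_i].
\end{equation}
Let $g=\partial_ih$, and let $T$ be a top monomial of $g$, so that
$|T|\le d-1$.  The set
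\[
Z=\bigl\{\mathbf a\in\{0,1\}^B:
g(\mathbf a,\yy)=g(\xx'_B,\yy)\text{ for all }\yy\bigr\}
\]
is $d$-algebraic and depends only on $B$ and~$\xx'$.  We discard two
events.  The first is that $B$ meets $T\cup\{i\}$, which has
probability at most $d\rho=1/(2d)$.  The second is that $\xx_B\in Z$
but $[\xx_B,C]\not\subseteq Z$.  By Lemma~\ref{l:face}, applied for
fixed $B$ and $\xx'$, it has probability at most
$22\,d^{3/2}\sqrt\eta=1/(2d)$.

Let $\mathcal H$ be the event that $i$ is lost and neither discarded
event occurs.  It is determined by $B$, $C$, $\xx_B$, and~$\xx'$.  On
$\mathcal H$ we have $i\notin B$ and $\partial_ih'=0$.  This means
$\xx_B\in Z$, and hence $[\xx_B,C]\subseteq Z$.  So $g$ is constant on
$[\xx,C]$, whatever the coordinates of $\xx$ outside $B$ are.  Since
$B$ avoids $T$, the function $g(\xx_B,\cdot)$ is nonzero of degree at
most $d-1$.  By Remark~\ref{r:cube}, the constant $g(\xx)$ is nonzero
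with conditional probability at least~$2^{1-d}$.  Thus
$\Pr[\mathcal G_i]\ge2^{1-d}\Pr[\mathcal H]$, which
proves~\eqref{eq:lost}.

Summed over the effective rules, the left side of \eqref{eq:lost}
equals $N(h)-\EE N(h')$.  With \eqref{eq:induction}
and~\eqref{eq:constant} we obtain
\[
\frac{d-1}d\,N(h)\le
\bigl(4000\,(d-1)^8+3872\,d^7\bigr)2^{d-1}R(h).
\]
It remains to see that the bracket is at most $4000\,(d-1)d^7$.  This
is equivalent to $(d-1)\bigl(1-(1-1/d)^7\bigr)\ge0.968$.  For $d=2$ the
left side is $127/128$.  For $d\ge3$ it is at least
$(d-1)(2d-1)/d^2>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $N(h)>4000\,d^92^d$, then Theorem~\ref{t:exp} gives
$\deg(1/\lambda)\ge R(h)>2d$.  By Proposition~\ref{p:sos}, $S(\beta)$
is the stated cone.  It is unbounded, so no $D$-optimal design has full
support.  Example~\ref{e:tree} proves both lower bounds.
\end{proof}

\section{The geometry of the relaxation for few rules}
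\label{s:geometry}

For $k\le2d$ we have $\dim L=2^k$.  The polytope $P(\beta)$ is then a
simplex, and the $D$-optimal design is unique.  The degree condition is
automatic, so only positivity can fail in Proposition~\ref{p:sos}.
When $k=d+1$ this can be decided by elementary geometry.  We find that
along each ray the relaxation stays bounded exactly twice as long as
its analytic center stays in the polytope.  In this case we also obtain
the face through which the center leaves, as asked
in~\cite[Question~4.3]{KOS}.

\begin{thm}\label{t:twice}
Let $k=d+1$, let $\yy$ be a setting of least intensity at $\beta$, and
put
\[
\sigma(t)=\sum_{\xx\ne\yy}
\Bigl(\frac{\lambda(\yy)}{\lambda(\xx)}\Bigr)^t,\qquad t\ge0 .
\]
Then $S(t\beta)$ is bounded if and only if $\sigma(t/2)>1$.  The
analytic center exists and lies in $P(t\beta)$ if and only if
$\sigma(t)\ge1$.  When $\sigma(t)=1$, it is the barycenter of the facet
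opposite to the vertex of~$\yy$.
\end{thm}

\begin{proof}
Put $u=\lambda^{-t}$.  The $p+1$ vectors $f(\xx)$ span $\RR^p$, and
their only linear relation is $\sum_\xx(-1)^{|\xx|}f(\xx)=0$.  Suppose
that $u=f^TQf$ with $Q$ positive definite.  Then the vectors
$(-1)^{|\xx|}Q^{1/2}f(\xx)$ sum to zero, have lengths $\sqrt{u(\xx)}$,
and are pairwise non-parallel.  The strict triangle inequality gives
$\sigma(t/2)>1$.

Conversely, let $\sigma(t/2)>1$.  For small $\varepsilon>0$, each of
the numbers $\sqrt{u(\xx)-\varepsilon}$ is less than the sum of the
others.  So they are the side lengths of a closed polygon in the plane.
Hence there are $v_\xx\in\RR^2$ of these lengths with
$\sum_\xx(-1)^{|\xx|}v_\xx=0$.  Both coordinates of $\xx\mapsto v_\xx$
lie in $V_d$, and condition (d) of Proposition~\ref{p:sos} holds.

The optimal design at $t\beta$ either has full support, or omits one
setting $\mathbf z$ and is uniform on the others.  For the latter
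design, \eqref{eq:KW} reduces to the known saturation condition
$\sum_{\xx\ne\mathbf z}u(\xx)\le u(\mathbf z)$ (compare~\cite{TVY}).
This holds exactly when $\mathbf z=\yy$ and $\sigma(t)\le1$.  By
concavity of $\log\det$, the optimal matrix is the analytic center if
and only if equality holds in \eqref{eq:KW} at every setting.  This is
the case if $\sigma(t)>1$, since the support is then full.  If
$\sigma(t)\le1$, equality at $\yy$ means $\sigma(t)=1$.
\end{proof}

For the independence model this yields a classification for any number
of rules.

\begin{cor}\label{c:independence}
Let $d=1$ and $k\ge2$.  Then $S(\beta)$ is bounded if and only if at
most two rules are effective and
\[
\bigl|\sinh(\beta_i/2)\sinh(\beta_j/2)\bigr|<1
\qquad\text{for all }i<j .
\]
In particular, $J(1)=2$.
\end{cor}

\begin{proof}
Here $\deg(1/\lambda)=N(h)$, so boundedness requires $N(h)\le2$.  After
deleting ineffective rules we may assume $k=2$.  With
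$m_i=e^{-|\beta_i|/2}$, the condition $\sigma(1/2)>1$ reads
$1-m_1m_2<m_1+m_2$.  Both sides are non-negative.  Squaring gives the
equivalent inequality $(1-m_1^2)(1-m_2^2)<4m_1m_2$, which is the stated
one.
\end{proof}

\begin{example}
Let $k=2$, $d=1$, and $e^{\beta_1}=e^{\beta_2}=\mu\le1$, as
in~\cite[Example~4.4]{KOS}.  Then $\sigma(t)=2\mu^t+\mu^{2t}$.  The
analytic center reaches the boundary of the polytope at $\mu=\sqrt2-1$,
the transition to the saturated design found by Gra{\ss}hoff, Holling,
and Schwabe~\cite{GHS}.  It continues to exist outside the polytope as
long as
\[
\mu>(\sqrt2-1)^2=0.17157\ldots
\]
So the unboundedness that the solver reported in~\cite{KOS} is a true
property of the spectrahedron.  If a third rule is given any nonzero
effect, however small, then by Corollary~\ref{c:independence} there is
no analytic center for any value of~$\mu$.
\end{example}

\begin{thebibliography}{99}

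\bibitem{CHS}
J.~Chiarelli, P.~Hatami, and M.~Saks, \emph{An asymptotically tight
bound on the number of relevant variables in a bounded degree Boolean
function}, Combinatorica \textbf{40} (2020), 237--244.

\bibitem{DS}
J.~N. Darroch and T.~P. Speed, \emph{Additive and multiplicative models
and interactions}, Annals of Statistics \textbf{11} (1983), 724--738.

\bibitem{GLS}
P.~Gopalan, S.~Lovett, and A.~Shpilka, \emph{The complexity of Boolean
functions in different characteristics}, Computational Complexity
\textbf{19} (2010), 235--263.

\bibitem{GHS}
U.~Gra{\ss}hoff, H.~Holling, and R.~Schwabe, \emph{Optimal design for
count data with binary predictors in item response theory}, Advances in
Model-Oriented Design and Analysis, Springer, 2013, pp.~117--124.

\bibitem{Gre}
A.~Grebennikov, \emph{Optimal bound for the polynomial
Littlewood--Offord problem}, arXiv:2610.08708 (2026).

\bibitem{KOS}
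T.~Kahle, K.-F. Oelbermann, and R.~Schwabe, \emph{Algebraic geometry of
Poisson regression}, Journal of Algebraic Statistics \textbf{7} (2016),
29--44.  Numbering as in arXiv:1510.05261v1.

\bibitem{KKWY}
R.~Kothari, M.~Kovacs-Deak, D.~Wang, and R.~Z. Yang, \emph{Rational
degree is polynomially related to degree}, arXiv:2601.08727 (2026).

\bibitem{NS}
N.~Nisan and M.~Szegedy, \emph{On the degree of Boolean functions as
real polynomials}, Computational Complexity \textbf{4} (1994),
301--313.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge
University Press, 2014.

\bibitem{OAI}
OpenAI, \emph{Average sensitivity of polynomial threshold functions},
preprint (2026), \url{https://github.com/openai/math}.

\bibitem{Puk}
F.~Pukelsheim, \emph{Optimal design of experiments}, Classics in
Applied Mathematics, vol.~50, SIAM, 2006.

\bibitem{TVY}
L.~Tong, H.~W. Volkmer, and J.~Yang, \emph{Analytic solutions for
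D-optimal factorial designs under generalized linear models},
Electronic Journal of Statistics \textbf{8} (2014), 1322--1344.

\end{thebibliography}

\end{document}
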